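\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb{R}}\def\C{\mathbb{C}}\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}\def\Q{\mathbb{Q}}\def\A{\mathbb{A}}
\def\UU{\mathcal{U}}\def\LL{\mathcal{L}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\SL}{\operatorname{SL}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title{Differential equations of arbitrary order for associated orthogonal polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classical orthogonal polynomials and their associated polynomials satisfy linear differential equations whose orders and coefficient degrees are bounded independently of the degree $n$. We determine all positive measures on the real line with this property. If the families with two different orders of association satisfy such equations, of any order, then the Stieltjes function solves a Riccati equation with polynomial coefficients. The measure is therefore in the Laguerre--Hahn class, and every associated family satisfies equations of order at most four. An example of Magnus shows that one family is not enough in general. We prove that it is enough when the moments are P-recursive, when the recurrence coefficients are generated by iterating a rational map, and when they are almost periodic.
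\end{abstract}

\section{Introduction}

Let $\mu$ be a positive Borel measure on $\R$ with infinite support and finite moments $\mu_j$, and let $\{p_n(x)\}_{n=0}^\infty$ be its orthogonal polynomials. For $c\in\N_0$, the associated polynomials of order $c$ are generated from $p_{-1}(x;c)=0$ and $p_0(x;c)=1$ by:
\begin{equation}\label{eq:rec}
p_{n+1}(x;c) = (A_{n+c}x+B_{n+c})p_n(x;c) - C_{n+c}p_{n-1}(x;c),
\end{equation}
where $A_n,B_n,C_n$ are the recurrence coefficients of $p_n(x)=p_n(x;0)$. Up to a constant factor, $p_{n-1}(x;1)/p_n(x)$ is the $n$th Pad\'e approximant at infinity to the formal Stieltjes function $S(x)=\sum_{j\ge0}\mu_jx^{-j-1}$.

The classical polynomials satisfy second-order differential equations, and their associated polynomials satisfy fourth-order ones~\cite{AW,Wimp}. Klippenstein and Slevinsky~\cite{KS} turn the latter into a banded quadratic eigenvalue problem and obtain a fast solver for the associated connection problem. They close by suggesting that non-classical families may be treated through similar structure. The bandwidth of such a discretization is governed by the order of the equation and the degrees of its coefficients. This raises the question of which measures admit equations in which both stay bounded.

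Define the {\em size} of an operator $\sum_{j=0}^r c_j(x)\,\mathrm{d}^j/\mathrm{d}x^j$ with polynomial coefficients as the largest of $r$ and the degrees of the $c_j$. We call a family {\em uniformly holonomic} if there is an $H$ such that each member is annihilated by a nonzero operator of size at most $H$. The operator may depend on the member in any way.

One source of such families goes back to Laguerre~\cite{Laguerre}. The measure belongs to the {\em Laguerre--Hahn class} if there are polynomials $\phi\ne0$, $U$, $V$, $W$ such that:
\begin{equation}\label{eq:riccati}
\phi S' = US^2+VS+W.
\end{equation}
It is {\em semi-classical} if one may take $U=0$. Laguerre--Hahn polynomials satisfy equations of order at most four with coefficients of bounded degree; see Magnus~\cite{Magnus84} and Khalfallah, Maroni, and da Rocha~\cite{KMR}.

The converse question originates with Hahn's work~\cite{Hahn78,Hahn83} on reducing such equations to order two or four. Khalfallah and da Rocha~\cite{KR} construct higher-order equations for Laguerre--Hahn polynomials, and record the converse for order four as a conjecture. Castillo and Shapiro~\cite{CS} treat the Bochner--Krall problem, in which the order is arbitrary but only the eigenvalue depends on $n$.

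For arbitrary orders, the converse needs a further hypothesis. Magnus~\cite{Magnus95} considers the masses $(j-\frac12)^{-2}$ at the points $\cos((j-\frac12)\theta)$, $j\in\Z$, with $\theta/\pi$ irrational. He shows that each $p_n$ is a linear combination of three Chebyshev polynomials. A product of three Chebyshev operators, which has size six, thus annihilates $p_n$. Yet this measure is not Laguerre--Hahn: a solution of Eq.~\eqref{eq:riccati} continues meromorphically across every point where $\phi\ne0$, and the masses are dense in $[-1,1]$.

Our main result is that the associated polynomials supply the missing hypothesis.

\begin{theorem}\label{theorem:main}
For a positive measure $\mu$ as above, the following are equivalent:
\begin{enumerate}
\item[(i)] $\mu$ belongs to the Laguerre--Hahn class;
\item[(ii)] every $p_n(x;c)$ is annihilated by a nonzero operator of order at most four whose coefficients have degrees bounded independently of $n$ and $c$;
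\item[(iii)] $\{p_n(x;c)\}_{n=0}^\infty$ is uniformly holonomic for two different values of $c\in\N_0$.
\end{enumerate}
\end{theorem}

In particular, the numerators and denominators of the Pad\'e approximants to $S$ are uniformly holonomic exactly when $S$ solves a Riccati equation. For broad classes of measures, one family suffices. Let $r_n=(-B_n/A_n,\,C_{n+1}/(A_nA_{n+1}))$ denote the monic recurrence coefficients.

\begin{theorem}\label{theorem:single}
Let $\{p_n(x)\}_{n=0}^\infty$ be uniformly holonomic. The positive measure $\mu$ is Laguerre--Hahn under any one of the following conditions:
\begin{enumerate}
\item[(a)] the moments are P-recursive, that is, they satisfy a nontrivial linear recurrence with polynomial coefficients;
\item[(b)] $r_n=\Psi(z_n)$ and $z_{n+1}=\Phi(z_n)$ for all large $n$, where $z_n\in\C^d$ and the rational maps $\Phi,\Psi$ are regular at these points;
\item[(c)] there are $n_\nu\to\infty$ such that $r_{n_\nu+j}\to r_j$ for every $j\ge0$.
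\end{enumerate}
\end{theorem}

Condition (b) includes all coefficients that are rational in $n$ or in $q^n$, and (c) includes all almost periodic coefficients.

The difficulty is that the given equations are far from minimal: every polynomial satisfies a first-order equation, with coefficients of large degree. In \S~\ref{section:limits}, we first treat the case in which the minimal relations have bounded degree. This step is close in spirit to Hahn's reduction and to the Wronskian counts used by Osgood~\cite{Osgood}. We then pass to limits of the recurrence. These are algebraic versions of the right limits of Last and Simon~\cite{LS}, formed with ultrapowers as in van den Dries and Schmidt~\cite{vdDS}. In \S~\ref{section:blocks}, a hypothetical counterexample is cut into Laguerre--Hahn blocks, and we show that the cuts force the order to be unbounded. We use standard differential Galois theory~\cite{vdPS}. Theorem~\ref{theorem:single} is proved in \S~\ref{section:single}.

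\section{Associated Laguerre--Hahn polynomials}

We need to work over an arbitrary real closed field $k$. A {\em positive recurrence} over $k$ is:
\begin{equation}\label{eq:normal}
y_{n+1}=\ell_ny_n-y_{n-1},\qquad n\ge0,
\end{equation}
where each $\ell_n\in k[x]$ has degree one and a positive leading coefficient. Rescaling brings Eq.~\eqref{eq:rec} to this form, and only multiplies the $p_n(x;c)$ by nonzero constants. Define the transfer matrices and continued fractions:
\[
T(m,n)=\begin{pmatrix}\ell_{n-1}&-1\\1&0\end{pmatrix}\cdots\begin{pmatrix}\ell_m&-1\\1&0\end{pmatrix},\qquad S_n=\frac{1}{\ell_n-S_{n+1}}\in k((x^{-1})),
\]
and put $T(n,m)=T(m,n)^{-1}$. The upper-left entry of $T(c,c+n)$ is $p_n(x;c)$, and $S_0$ is a constant multiple of $S$.

The degree of a series is its largest exponent, so $\deg S_n=-1$. No $S_n$ is rational, because its continued fraction is infinite. We call the recurrence Laguerre--Hahn if $S_0$ solves an equation~\eqref{eq:riccati} over $k$. This is equivalent to the same property of any $S_n$, since these series are related by M\"obius transformations over $k(x)$. It holds in particular if some $S_n$ is quadratic over $k(x)$.

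We recall how a Riccati equation is carried along the recurrence~\cite{Magnus84}, keeping track of its residual. Given polynomials $\phi,U_m,V_m,W_m$, where $\phi=0$ is allowed, define for $n\ge m$:
\begin{gather*}
U_{n+1}=W_n,\qquad V_{n+1}=-V_n-2\ell_nW_n,\qquad W_{n+1}=\phi\ell_n'+U_n+\ell_nV_n+\ell_n^2W_n,\\\varepsilon_n=\phi S_n'-U_nS_n^2-V_nS_n-W_n,\qquad \Lambda_n=\begin{pmatrix}V_n/2&W_n\\-U_n&-V_n/2\end{pmatrix}.
\end{gather*}

\begin{lemma}\label{lemma:transport}
We have $\varepsilon_{n+1}=\varepsilon_n/S_n^2$ and:
\begin{equation}\label{eq:lax}
\phi\,T(m,n)'=\Lambda_nT(m,n)-T(m,n)\Lambda_m.
\end{equation}
Suppose $\deg\phi\le s+2$. If the bounds $\deg U_n\le s+2$, $\deg V_n\le s+1$, $\deg W_n\le s$ hold for $n=m$, then they continue to hold as long as $\deg\varepsilon_n\le s$.
\end{lemma}
\begin{proof}
The first identity follows by substituting $1/S_n=\ell_n-S_{n+1}$. Eq.~\eqref{eq:lax} is a direct multiplication for one step and follows by the product rule in general. The recursions preserve the bounds on $U_n$ and $V_n$. The bound on $W_n$ then follows from $W_n=\phi S_n'-U_nS_n^2-V_nS_n-\varepsilon_n$.
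\end{proof}

This proves the known implication (i)$\Rightarrow$(ii). If $\varepsilon_0=0$ and $\phi\ne0$, the five polynomials $\phi^jp_n^{(j)}(x;c)$, $0\le j\le4$, are combinations of the four entries of $T(c,c+n)$ with coefficients of bounded degree. Cramer's rule gives the equation. The implication (ii)$\Rightarrow$(iii) is trivial.

For the remaining implication we prove a stronger statement. A {\em differential module} is a vector space over $k(x)$ with an additive map $y\mapsto y'$ obeying the Leibniz rule.

\begin{theorem}\label{theorem:module}
Suppose that a positive recurrence over a real closed field $k$ has a uniformly holonomic solution $\{y_n\}_{n\ge-1}$ in a differential module, with $y_0,y_{-1}$ linearly independent over $k(x)$. Then the recurrence is Laguerre--Hahn.
\end{theorem}

To deduce (iii)$\Rightarrow$(i), let $c<d$ be the two orders. Take $y_n=(p_{n-c}(x;c),p_{n-d}(x;d))\in\R(x)^2$ for $n\ge d-1$, and extend it backwards by the recurrence. The vectors $y_d,y_{d-1}$ are independent because $p_{d-c-1}(x;c)\ne0$. Hence so are $y_0,y_{-1}$.

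\section{Limits of the recurrence}\label{section:limits}

\subsection{A criterion for the Riccati equation}

\begin{proposition}\label{proposition:criterion}
Let $\{y_n\}$ be a solution of Eq.~\eqref{eq:normal} that generates a differential module $M$ of finite dimension $r\ge1$, and fix $R\ge r$. Suppose that for some $d$ and infinitely many $n$, the $k(x)$-linear relations among:
\begin{equation}\label{eq:jets}
y_n^{(j)},\quad y_{n-1}^{(j)},\qquad 0\le j\le R,
\end{equation}
are spanned by polynomial vectors of degree at most $d$. Then the recurrence is Laguerre--Hahn.
\end{proposition}
\begin{proof}
The vectors~\eqref{eq:jets} span $M$. Since $T(0,n)\in\SL_2(k[x])$, the Leibniz rule shows that their $k[x]$-span $\LL$ does not depend on $n$. Write them in a fixed basis of $\LL$. The $r\times r$ minors of the resulting matrix are coprime polynomials. Let $d_n$ be their largest degree. Up to signs and a common factor, these minors are the complementary minors of any basis of the relations. Thus $d_n\le(2R+2)d$ for infinitely many $n$.

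We now compute $d_n$ at infinity. Put $F=k((x^{-1}))$, $O=k[[x^{-1}]]$, and $z=y_0-S_0y_{-1}\in F\otimes M$. The series $q_n=S_0S_1\cdots S_n$, with $q_{-1}=1$, solve the recurrence, and $y_n=p_nz+q_ny_{-1}$. Therefore:
\[
\begin{pmatrix}y_n\\y_{n-1}\end{pmatrix}=\begin{pmatrix}x^{-n}p_n&x^nq_n\\x^{-n}p_{n-1}&x^nq_{n-1}\end{pmatrix}\begin{pmatrix}x^nz\\x^{-n}y_{-1}\end{pmatrix},
\]
where the matrix lies in $\SL_2(O)$. As $O$ is closed under differentiation and contains $1/x$, the $O$-span of the vectors~\eqref{eq:jets} is $x^n\LL_1+x^{-n}\LL_2$. Here $\LL_1$ and $\LL_2$ are the $O$-spans of the derivatives of order at most $R$ of $z$ and of $y_{-1}$, respectively.

Let $Z=F\LL_1$ be the differential submodule generated by $z$, and let $e=\dim_FZ$. For large $n$, the lattice $x^n\LL_1+x^{-n}\LL_2$ meets $Z$ in $x^n\LL_1$. Its image modulo $Z$ is $x^{-n}$ times a fixed lattice. The degree of its determinant is $d_n$, so:
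\[
d_n=ne-n(r-e)+{\rm const}.
\]
We conclude that $2e\le r$.

Let $M_j$ be the $k(x)$-span of the derivatives of $y_0,y_{-1}$ of order at most $j$, with $M_{-1}=0$. Let $m$ be least with $M_{m-1}=M$. For $0\le j<m$, the quotient $M_j/M_{j-1}$ has dimension one or two, so $r\le2m$. The class of $z^{(j)}$ in $F\otimes(M_j/M_{j-1})$ is that of $y_0^{(j)}-S_0y_{-1}^{(j)}$. It is nonzero because $S_0\notin k(x)$. Hence $e\ge m$, which forces $e=m$ and $r=2m$.

Consequently the components of $\mathbf{y},\ldots,\mathbf{y}^{(m-1)}$, where $\mathbf{y}=(y_0,y_{-1})^\top$, form a basis of $M$. Write $\mathbf{y}^{(m)}\equiv C\mathbf{y}^{(m-1)}$ modulo $M_{m-2}$, with $C\in k(x)^{2\times2}$. With $\eta=(1,-S_0)$, we have $z=\eta\mathbf{y}$ and:
\[
z^{(m)}\equiv(\eta C+m\eta')\,\mathbf{y}^{(m-1)}\pmod{F\otimes M_{m-2}}.
\]
Since $z^{(m)}$ is a combination of $z,\ldots,z^{(m-1)}$, the row $\eta C+m\eta'$ is a multiple of $\eta$. Multiplying by $(S_0,1)^\top$ gives the Riccati equation $mS_0'=\eta C(S_0,1)^\top$.
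\end{proof}

\subsection{Germs}

Fix a non-principal ultrafilter $\UU$ on $\N$. For a set $X$, the ultrapower $X^*$ consists of sequences in $X$, identified when they agree for $\UU$-almost all indices. The field $k^*$ is real closed. Within $k[x]^*$, the ring $k^*[x]$ consists of the classes of sequences of bounded degree.

A family is uniformly holonomic exactly when the class of every sequence drawn from it is {\em holonomic} over $k^*(x)$, that is, annihilated by some nonzero operator over this field. Holonomic elements are closed under sums, products, and tensor products. The same therefore holds for uniformly holonomic families.

Call $a\in\N^*$ {\em infinite} if $a\notin\N$. The {\em germ} at an infinite $a$ is the positive recurrence over $k^*$ with coefficients $\ell_{a+n}$, $n\in\N_0$.

\begin{lemma}\label{lemma:reduction}
If Theorem~\ref{theorem:module} is false, then some positive recurrence over a real closed field has the following properties: it is not Laguerre--Hahn; all of its germs are Laguerre--Hahn; and the entries of all the matrices $T(m,n)$ form a uniformly holonomic family.
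\end{lemma}
\begin{proof}
Fix $H$ such that there is a counterexample with annihilators of size at most $H$. The module $M$ generated by the solution has dimension $r\le2H$. Among all such counterexamples, over all real closed fields, choose one with $r$ largest.

Let $a=(a_\nu)$ be infinite. The germ at $a$ has the solution $y_{a+n}\in M^*$. Its annihilators have size at most $H$, and $y_a,y_{a-1}$ are independent over $k^*(x)$. Let $r'$ be the dimension of the module that it generates over $k^*(x)$, and put $R=2H$.

The relations over $k^*(x)$ among the vectors~\eqref{eq:jets} with $n=a$ have a basis of $2R+2-r'$ polynomial vectors. For almost all $\nu$, these give independent relations of bounded degree at $n=a_\nu$. Thus $r'\ge r$. If $r'=r$, these relations span, and Proposition~\ref{proposition:criterion} contradicts our choice of a counterexample. So $r'>r$, and the germ is Laguerre--Hahn by maximality.

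Finally, choose $\lambda$ in the dual module $M^\vee$ with $\lambda(y_0)=1$ and $\lambda(y_{-1})=0$. The family $\lambda\otimes y_n$ is uniformly holonomic, and the pairing $M^\vee\otimes M\to k(x)$ commutes with differentiation. Hence $\lambda(y_n)$ is uniformly holonomic. This gives the first column of $T(0,n)$, and exchanging $y_0$ and $y_{-1}$ gives the second. Now use $T(m,n)=T(0,n)\operatorname{adj}T(0,m)$.
\end{proof}

\section{Decomposition into blocks}\label{section:blocks}

Fix a recurrence as in Lemma~\ref{lemma:reduction}, and let $H$ bound the sizes of annihilators of the entries of the $T(m,n)$. We derive a contradiction.

Let $K=k^*(\mathrm{i})$, an algebraically closed field. It is the field of constants of $k(\mathrm{i})((x^{-1}))^*$. Let $\Omega$ be a differential closure of the latter field. It has constants $K$ and contains a fundamental matrix for every linear system over $K(x)$. Let $\A\subset\Omega$ be the algebraic closure of $K(x)$.

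Nonzero elements $f$ of $k(\mathrm{i})((x^{-1}))^*$ have degrees in $\Z^*$. If $\deg f$ is at most an ordinary integer, taking classes coefficient by coefficient defines the {\em standard part} $\st f\in K((x^{-1}))$. This map respects sums, products, and derivatives, and $\st f=0$ exactly when $\deg f$ is below every integer. For infinite $a$, put:
\[
S_a^+=\st S_a=\cfrac{1}{\ell_a-\cfrac{1}{\ell_{a+1}-\cdots}},\qquad S_a^-=\cfrac{1}{\ell_{a-1}-\cfrac{1}{\ell_{a-2}-\cdots}}.
\]
Neither series lies in $K(x)$. Let $a$ and $b-a$ be infinite and let $T=T(a,b)$. The ratios $-T_{12}/T_{11}$ and $T_{21}/T_{11}$ are the continued fractions formed from $\ell_a,\ldots,\ell_{b-1}$ in the two directions. Since $\det T=1$, we obtain:
\begin{equation}\label{eq:rankone}
\st(T/T_{11})=\begin{pmatrix}1\\S_b^-\end{pmatrix}\begin{pmatrix}1&-S_a^+\end{pmatrix}.
\end{equation}
Also $T_{11}\notin\A$, because its degree $b-a$ is infinite.

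\begin{lemma}\label{lemma:block}
For every infinite $a$, there are $b$ with $b-a$ infinite, a polynomial $\phi\in k^*[x]$, and traceless matrices $\Lambda_a,\Lambda_b$ over $k^*[x]$ satisfying Eq.~\eqref{eq:lax} for $T(a,b)$, with the following properties. The series $S_a^+$ solves the equation~\eqref{eq:riccati} given by $(\phi,\Lambda_a)$, while $S_b^+$ does not solve the one given by $(\phi,\Lambda_b)$. Moreover, $\phi=0$ exactly when $S_a^+$ is quadratic over $K(x)$.
\end{lemma}
\begin{proof}
The germ at $a$ is Laguerre--Hahn, so $S_a^+$ solves a nontrivial equation~\eqref{eq:riccati} over $k^*$. If $S_a^+$ is quadratic, choose one with $\phi=0$, taking real or imaginary parts if necessary. The residual $\varepsilon_a$ of $S_a$ has standard part zero. It is nonzero, since the recurrence is not Laguerre--Hahn.

Apply Lemma~\ref{lemma:transport} to representatives, with a fixed $s\ge0$ large enough for the initial bounds. Each step raises the degree of the residual by two. Stop at the index $b$ where $\deg\varepsilon_b\in\{-1,0\}$. Then $b-a$ is infinite, the degree bounds still hold at $b$, and $\st\varepsilon_b\ne0$.
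\end{proof}

Iterating from any infinite $a_0$, we obtain $a_0<a_1<a_2<\cdots$. We call $[a_{j-1},a_j]$ the $j$th {\em block}, and call it {\em quadratic} if its $\phi$ is zero. Two facts will be used repeatedly.
\begin{enumerate}
\item[(B1)] Each entry of $T(a_i,a_j)$ is annihilated by a nonzero operator over $K(x)$ of order at most $H$.
\item[(B2)] The series $S_{a_j}^+$ solves the equation of the block that begins at $a_j$, but not that of the block that ends there.
\end{enumerate}
We show that non-quadratic blocks occur infinitely often, and also that they occur only finitely often.

\subsection{Quadratic blocks}

On a quadratic block, $\Lambda_bT=T\Lambda_a$. The eigenvectors of $\Lambda_a$ are the multiples of $(s,1)^\top$, where $s$ is a root of $U_as^2+V_as+W_a$. This polynomial is irreducible over $K(x)$, having the irrational root $S_a^+$. The corresponding polynomial at $b$ has the same discriminant, so it is irreducible too. Diagonalizing both matrices gives:
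\begin{equation}\label{eq:quadratic}
T(a_{j-1},a_j)=Q_j\diag(E_j,E_j^{-1})P_j^{-1},\qquad P_j,Q_j\in\SL_2(\A),\quad E_j\notin\A.
\end{equation}
By (B1), both $E_j$ and $1/E_j$ are holonomic. The Harris--Sibuya theorem~\cite{HS,Singer} states that if $f$ and $1/f$ are holonomic over a differential field of characteristic zero, then $f'/f$ is algebraic over that field. Hence $E_j'/E_j\in\A$.

\begin{lemma}\label{lemma:infinitely}
Infinitely many blocks are not quadratic.
\end{lemma}
\begin{proof}
Otherwise we may renumber so that all blocks are quadratic. The matrix $g_j=P_{j+1}^{-1}Q_j$ then has no zero entry. Indeed, a zero entry would give a common root of the two irreducible quadratics at $a_j$. They would be proportional, contrary to (B2).

Let $\Gamma$ be the multiplicative group generated by $\A^\times$ and the $E_j$, modulo $\A^\times$. It is torsion-free. As $\A^\times$ is divisible, we may choose representatives $t^\theta$, $\theta\in\Gamma$, that multiply as in $\Gamma$. After adjusting $Q_j$, we have $E_j=t^{\theta_j}$ with $\theta_j\ne0$.

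The $t^\theta$ have logarithmic derivatives in $\A$. They are linearly independent over $\A$: differentiating a shortest relation would show that the ratio of two of its terms is constant. Hence an operator over $K(x)$ that annihilates $\sum c_\theta t^\theta$, with $c_\theta\in\A$, annihilates every term. By (B1), each entry of $T(a_0,a_n)$ has at most $H$ terms. Thus at most $4H$ exponents occur in:
\[
P_{n+1}^{-1}T(a_0,a_n)P_1=g_n\diag(t^{\theta_n},t^{-\theta_n})\cdots g_1\diag(t^{\theta_1},t^{-\theta_1}),
\]
for every $n$. This contradicts Lemma~\ref{lemma:sparse} of Appendix~\ref{appendix:sparse}.
\end{proof}

\subsection{The ends of a non-quadratic block}

On a non-quadratic block $[a,b]$, put $X_a=\Lambda_a/\phi$ and $X_b=\Lambda_b/\phi$. We call the systems $v'=X_av$ and $v'=X_bv$ its {\em ends}, at positions $a$ and $b$. Their Galois groups over $K(x)$ are subgroups of $\SL_2(K)$. An end is {\em active} if its group contains a unipotent element other than $I$.

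A line is {\em invariant} for $v'=Xv$ if it is spanned by a vector $v$ with $v'-Xv=hv$ for some scalar $h$. For $v=(s,1)^\top$, this says that $s$ solves the Riccati equation. If $Y$ is a fundamental matrix, the invariant lines over $\Omega$ are the images under $Y$ of the constant lines. Such a line is defined over $\A$ exactly when the identity component of the group fixes the constant line.

Write Eq.~\eqref{eq:rankone} as $\st(T/T_{11})=\xi\eta$. Eq.~\eqref{eq:lax} gives:
\[
(\xi'-X_b\xi)\eta+\xi(\eta'+\eta X_a)+\kappa\,\xi\eta=0,\qquad \kappa=\st(T_{11}'/T_{11})=\frac{b-a}{x}+O(x^{-2}).
\]
It follows that $\xi'-X_b\xi=h_b\xi$ and $\eta'+\eta X_a=h_a\eta$, with:
\begin{equation}\label{eq:exponents}
h_a+h_b+\kappa=0.
\end{equation}
As $X_a$ is traceless, $u=(S_a^+,1)^\top$ satisfies $u'-X_au=h_au$. We call the lines spanned by $u$ and $\xi$ the {\em distinguished} invariant lines of the two ends.

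Call a series {\em resonant} if it equals $f'/f$ for a nonzero Puiseux series $f$ in $x^{-1}$ over $K$. Resonant series form a $\Q$-vector space, and their coefficients of $x^{-1}$ lie in $\Q$. An end is resonant if its series $h_a$ or $h_b$ is. Since $b-a\notin\Q$, Eq.~\eqref{eq:exponents} shows that at least one end is non-resonant.

A non-resonant end has at most two invariant lines over the Puiseux field. Otherwise, all invariant lines would be isomorphic as differential modules. The vanishing of the trace would then make $2h_a$ or $2h_b$, respectively, resonant.

\begin{lemma}\label{lemma:active}
Every non-quadratic block has an end that is both non-resonant and active.
\end{lemma}
\begin{proof}
Suppose that an end is non-resonant and inactive. The identity component of its group is trivial or a torus, so it has at least two invariant lines over $\A$. Embed $\A$ in the Puiseux field. There are then exactly two such lines, and the distinguished line is one of them. Being irrational, it is quadratic over $K(x)$, and the other line is its conjugate.

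This cannot happen at $a$, because $S_a^+$ is not quadratic. It remains to exclude that it happens at $b$ while the end at $a$ is resonant.

In that case, let $B\ne0$ be a traceless matrix over $K[x]$ whose eigenlines are the two invariant lines at $b$. Then $B/\sqrt{-\det B}$ is the difference of the corresponding projections. Therefore:
\[
B'+\omega B=X_bB-BX_b,\qquad \omega=-\frac{(\det B)'}{2\det B}.
\]
The matrix $\tilde B=T^{-1}BT$ has entries in $k(\mathrm{i})[x]^*$ and satisfies the same equation with $X_a$. Let $f$ be an entry of $\tilde B$ of largest degree. Then $\hat B=\st(\tilde B/f)$ is nonzero, and:
\[
\hat B'+\chi\hat B=X_a\hat B-\hat BX_a,\qquad \chi=\omega+\st(f'/f).
\]
In a basis of determinant one beginning with $u$, the system at $a$ is upper-triangular with diagonal $(-h_a,h_a)$. In this basis, let $w$ be the first nonzero entry of $\hat B$ in the order $(2,1)$, $(1,1)$, $(1,2)$. Then $w'/w+\chi\in\{0,\pm2h_a\}$.

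Hence $\chi$ is resonant, and so is $\st(f'/f)=(\deg f)/x+O(x^{-2})$. Thus $\deg f$ is finite, and $\tilde B$ has entries in $K[x]$. Now $BT=T\tilde B$ gives $B\xi\eta=\xi\eta\tilde B$. So $u$, which spans the kernel of $\eta$, is an eigenvector of the non-scalar matrix $\tilde B$. This makes $S_a^+$ quadratic, a contradiction.
\end{proof}

\subsection{Counting the non-quadratic blocks}

\begin{lemma}\label{lemma:finitely}
Fewer than $2H$ blocks are not quadratic.
\end{lemma}
\begin{proof}
Suppose that $m$ of the first $q$ blocks are non-quadratic. For each such block $[a,b]$, choose a fundamental matrix $Y^-\in\SL_2(\Omega)$ of the end at $a$. Then $Y^+=T(a,b)Y^-$ is a fundamental matrix of the end at $b$. This gives $2m$ matrices $Y$, one for each end. We write $a_Y$ for the position of that end.

Let $G$ be the Galois group of a Picard--Vessiot extension of $K(x)$ in $\Omega$ containing all these matrices, together with the factors~\eqref{eq:quadratic} of the other $q-m$ blocks. Let $G^\circ$ be its identity component, and write $g(Y)=Y\rho_Y(g)$. We will find a unipotent subgroup under which $T(a_0,a_q)$ varies as a polynomial of degree at least $m/2$.

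\smallskip
{\em Triangular ends.} Suppose that an end is active and its group is not $\SL_2(K)$. The identity component of that group fixes exactly one line. The end therefore has exactly one invariant line over $K(x)$. By uniqueness and complex conjugation, this line is defined over $k^*(x)$. Call such an end {\em triangular}.

Call a position {\em exceptional} if two triangular ends meet there with the same rational line. Write that line as $f_1v_1+f_2v_2=0$, with $f_1,f_2\in k^*[x]$ coprime. On the other lines, use the coordinate:
\[
\zeta(v)=\frac{f_3v_1+f_4v_2}{f_1v_1+f_2v_2},\qquad f_3,f_4\in k^*[x],\quad f_1f_4-f_2f_3=1.
\]
The two Riccati equations become linear equations over $K(x)$:
\begin{equation}\label{eq:affine}
\zeta'=\alpha_1\zeta+\beta_1,\qquad \zeta'=\alpha_2\zeta+\beta_2.
\end{equation}
If $\alpha_1=\alpha_2$, the differences of their solutions are the solutions of:
\begin{equation}\label{eq:difference}
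\delta'=\alpha_1\delta+\beta_1-\beta_2.
\end{equation}
These form an affine line over $K$, on which $G$ acts by affine maps.

\smallskip
{\em Choice of a subgroup.} Consider the finite list of representations consisting of the $\rho_Y$ and these affine actions. A surjection of algebraic groups maps a maximal connected unipotent subgroup onto another such subgroup~\cite[Prop.~11.14]{Borel}. Take $N$ in the Lie algebra of a maximal connected unipotent subgroup of $G$, outside finitely many proper subspaces. We can thus arrange that $\mathrm{d}\rho(N)\ne0$ for each listed $\rho$ whose image contains a nontrivial unipotent element. Conjugating $N$ by $G^\circ$ preserves this property.

Put $N_Y=Y\,\mathrm{d}\rho_Y(N)\,Y^{-1}$. This matrix is nilpotent, and it is nonzero exactly for the active ends. For $\tau\in K$, the automorphism $e^{\tau N}$ sends $Y$ to $(I+\tau N_Y)Y$. It fixes $\A$-valued entries and the $E_j$, since a unipotent group is connected and has no nontrivial characters. Hence it fixes the quadratic blocks, and:
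\begin{equation}\label{eq:word}
e^{\tau N}\bigl(T(a_0,a_q)\bigr)=T(a_0,a_q)\prod_Y(I\pm\tau\tilde N_Y),\qquad \tilde N_Y=T(a_Y,a_0)N_YT(a_0,a_Y).
\end{equation}
The factors follow the order of the ends from right to left, with sign $+$ for $Y^+$ and $-$ for $Y^-$.

\smallskip
{\em Separation of the kernels.} We claim that $N$ can be conjugated so that the nonzero $\tilde N_Y$ have pairwise distinct kernels, apart from the two at any exceptional position.

Let $Y_1,Y_2$ belong to different active ends, with representations $\rho_1,\rho_2$, and put $T=T(a_{Y_1},a_{Y_2})$. If both ends are triangular, the kernels of $N_{Y_1}$ and $N_{Y_2}$ are their rational lines. For different positions, $T$ cannot map one rational line to the other. Otherwise Eq.~\eqref{eq:rankone} would make some $S_a^+$ or $S_b^-$ rational. For equal positions, equal kernels mean that the position is exceptional.

Now suppose that $\rho_1(G)=\SL_2(K)$. Let $\lambda_j=\ker\mathrm{d}\rho_j(N)$ and $Z=Y_2^{-1}TY_1$. After conjugating $N$ by $g\in G^\circ$, the two kernels coincide exactly when:
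\begin{equation}\label{eq:coincide}
Z\rho_1(g)\lambda_1=\rho_2(g)\lambda_2.
\end{equation}
This is a closed condition on $g$. Suppose that it holds on all of $G^\circ$. Then $Z$ maps every constant line to a constant line, and $\det Z=1$, so $Z$ is constant. Applying Eq.~\eqref{eq:coincide} to products shows that $Z\rho_1(g)$ and $\rho_2(g)Z$ agree on all constant lines. By connectedness, they are equal.

Thus $T=Y_2ZY_1^{-1}$ is fixed by $G^\circ$ and has entries in $\A$. The positions must be equal, so $T=I$ and $Y_1=Y_2Z$. The two ends are then the same system, contrary to (B2). Hence Eq.~\eqref{eq:coincide} defines a proper closed subset of the irreducible variety $G^\circ$. Avoiding finitely many such subsets proves the claim.

\smallskip
{\em Exceptional positions.} At an exceptional position, the two factors in Eq.~\eqref{eq:word} merge into $I+\tau(\tilde N_{Y_1}-\tilde N_{Y_2})$. Here $Y_1$ ends one block and $Y_2$ begins the next. We claim that this factor is not $I$ if one of the two ends is non-resonant.

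Suppose that $N_{Y_1}=N_{Y_2}$. Then $e^{\tau N}$ translates the solutions of both equations~\eqref{eq:affine} by the same amount $\tau h$, with $h\ne0$. Hence $\alpha_1=h'/h=\alpha_2$, and $e^{\tau N}$ fixes the solutions of Eq.~\eqref{eq:difference}. By the choice of $N$, the affine action of $G$ contains no nontrivial translation. Its image is then commutative and has a common fixed point. So Eq.~\eqref{eq:difference} has a solution $\delta_0\in K(x)$.

Writing $b$ for the position, the distinguished lines give a solution of the same equation in $K((x^{-1}))$:
\[
\delta_1=\zeta(1,S_b^-)-\zeta(S_b^+,1)=-\frac{1-S_b^+S_b^-}{(f_1S_b^++f_2)(f_1+f_2S_b^-)}.
\]
If $\delta_1\ne\delta_0$, their difference solves the common homogeneous equation. Both ends would then have infinitely many invariant lines over $K((x^{-1}))$, contrary to non-resonance. Hence $\delta_1\in K(x)$. This contradicts Lemma~\ref{lemma:green} of Appendix~\ref{appendix:green}, and the claim follows.

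\smallskip
{\em The count.} Each position belongs to at most two blocks. By Lemma~\ref{lemma:active}, at least $m/2$ positions carry a non-resonant active end. After merging factors at exceptional positions and deleting identities, Eq.~\eqref{eq:word} therefore has at least $m/2$ factors. Their nilpotent coefficients are nonzero and have distinct kernels.

The image of a nonzero nilpotent $2\times2$ matrix equals its kernel, so the product of these coefficients is nonzero. Thus Eq.~\eqref{eq:word} has degree at least $m/2$ in $\tau$. By (B1), however, each entry of $T(a_0,a_q)$ lies in a $G$-stable $K$-space of dimension at most $H$. There $N^H=0$, so the degree is less than $H$. Hence $m<2H$.
\end{proof}

Lemmas~\ref{lemma:infinitely} and~\ref{lemma:finitely} contradict each other. This proves Theorem~\ref{theorem:module}, and with it Theorem~\ref{theorem:main}.

\section{Equations for a single family}\label{section:single}

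Even without further hypotheses, one family controls all limits of the recurrence.

\begin{proposition}\label{proposition:germs}
If the orthogonal polynomials of a positive measure are uniformly holonomic, then every germ of their recurrence is Laguerre--Hahn, for every non-principal ultrafilter.
\end{proposition}
\begin{proof}
The germ at $a$ has the uniformly holonomic solution $y_n=p_{a+n}\in\R(x)^*$. Consecutive orthogonal polynomials are coprime and their degrees tend to infinity. Hence $p_a$ and $p_{a-1}$ are independent over $\R^*(x)$, and Theorem~\ref{theorem:module} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:single}]
In case (a), the series $S_0$ is holonomic. The products $p_nS_0$ are therefore annihilated by nonzero operators $L_n$ of some bounded size $H$. We have $p_nS_0=p_{n-1}(x;1)+q_n$, with $\deg q_n=-n-1$. For $n\ge H$, the polynomial $L_np_{n-1}(x;1)=-L_nq_n$ has negative degree and so vanishes. Theorem~\ref{theorem:main} applies with $c=0$ and $c=1$.

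For (b) and (c), normalize $S_n$ to have leading term $x^{-1}$. Its coefficients are then polynomials in $r_n,r_{n+1},\ldots$. Given $s$ and $j$, ask for a nonzero quadruple $(\phi,U,V,W)$ of degrees at most $s$ whose residual on $S_n$ is $O(x^{-j})$. This is a homogeneous linear system. Its solvability is the vanishing of certain minors, which are polynomials in finitely many of $r_n,r_{n+1},\ldots$.

Let $a=(n_\nu)$ be infinite. By Proposition~\ref{proposition:germs}, there is an $s$ such that, for each $j$, these minors vanish at $n=n_\nu$ for almost all $\nu$. It suffices to show that they all vanish at one fixed index $n_0$. The solution spaces at $n_0$ are then nonzero, finite-dimensional, and decreasing in $j$. They share a nonzero element, and $\mu$ is Laguerre--Hahn.

In case (c), use the given sequence. The minors vanish at $n_0=0$ by continuity.

In case (b), the Zariski closure of $\{z_n:n\ge m\}$ is independent of $m$ for $m\ge n_0$, say. Let $Z$ be an irreducible component of it containing $z_{n_0}$. The sets $\{n\ge m:z_n\in Z\setminus Z'\}$, with $Z'$ a proper closed subset of $Z$, have the finite intersection property. Take $\UU$ to contain them all, and take $n_\nu=\nu$. Each minor is a rational function of $z_n$, regular along the orbit, and it vanishes for almost all $n$. Its numerator must vanish on $Z$, and hence at $z_{n_0}$.
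\end{proof}

\begin{corollary}\label{corollary:moments}
If a positive measure has P-recursive moments and uniformly holonomic orthogonal polynomials, then it is semi-classical or its Stieltjes function is algebraic.
\end{corollary}
\begin{proof}
By Theorem~\ref{theorem:single}, $S$ solves Eq.~\eqref{eq:riccati}. If $U\ne0$, then $S^{(j)}$ is a polynomial in $S$ of degree $j+1$ over $\R(x)$. As $S$ is holonomic, these derivatives are linearly dependent, so $S$ is algebraic.
\end{proof}

For example, the weight $w=-\log x$ on $(0,1)$ has moments $(j+1)^{-2}$. By Stieltjes inversion, the two alternatives would make $w'/w$ rational or $w$ algebraic, and both are false. The Bessel weight $2K_0(2\sqrt x)$ on $(0,\infty)$ has moments $(j!)^2$. Here $S$ diverges, so it is not algebraic. A semi-classical equation would give a moment recurrence with coefficients of degree at most one in $j$, which is incompatible with $\mu_{j+1}/\mu_j=(j+1)^2$. The orthogonal polynomials of these two weights therefore satisfy no differential equations of bounded order and degree.

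\section{Conclusions}

For positive measures, an approach to the associated connection problem that starts from differential equations of bounded size for both families can apply only within the Laguerre--Hahn class. Allowing orders above four gives no further measures. Among measures with P-recursive moments, even the original family has such equations only in semi-classical or algebraic cases.

Two questions are not settled here. First, we do not classify the measures outside the Laguerre--Hahn class for which one family is uniformly holonomic, such as that of Magnus. We show only that their germs are Laguerre--Hahn and that none of their other associated families is uniformly holonomic. Second, we do not treat quasi-definite functionals. Positivity enters the proof through Lemma~\ref{lemma:green}, which prevents cancellation at the exceptional positions.

\appendix

\section{Products of Laurent Polynomial Matrices}\label{appendix:sparse}

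The products below have the form of the transfer matrices of the Schur algorithm.

\begin{lemma}\label{lemma:sparse}
Let $\A$ be a field, let $\theta_1,\theta_2,\ldots$ be nonzero elements of a torsion-free abelian group $\Gamma$, and let $g_1,g_2,\ldots\in\SL_2(\A)$ have no zero entries. Over the group ring of $\Gamma$, put $D_j=\diag(t^{\theta_j},t^{-\theta_j})$ and $\Pi_n=g_nD_n\cdots g_1D_1$. Then the number of exponents occurring in $\Pi_n$ is unbounded.
\end{lemma}
\begin{proof}
Suppose that it is at most $H$ for all $n$.

{\em Reduction to positive rational exponents.} Let $\lambda:\Gamma\to\Q$ be a homomorphism that is nonzero on $\theta_1,\ldots,\theta_n$. In the expansion of $\Pi_n$, exactly one choice of signs maximizes $\lambda(\sum\pm\theta_j)$. Its coefficient is nonzero, because the $g_j$ have no zero entries. Different sign patterns of $(\lambda(\theta_j))_j$ thus give different exponents of $\Pi_n$.

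If the $\theta_j$ determine $m$ distinct lines in $\Gamma\otimes\Q$, there are more than $m$ such patterns. So all the $\theta_j$ lie on finitely many lines, and some $\lambda$ is nonzero on all of them. Substitute $t^\theta\mapsto t^{\lambda(\theta)}$. Where $\lambda(\theta_j)<0$, conjugate $D_j$ by $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and absorb these matrices into the neighbouring factors. This preserves the hypotheses and changes $\Pi_n$ only by constant factors. We may therefore assume that every $\theta_j$ is a positive rational number.

Write $\deg$ and $\ord$ for the largest and smallest exponents, and put $\sigma_n=\theta_1+\cdots+\theta_n$. Then $\deg\Pi_n^{\pm1}=\sigma_n$ and $\ord\Pi_n^{\pm1}=-\sigma_n$.

{\em Two special vectors.} Choose a column $u^{(m)}$ of $t^{-\sigma_m}\Pi_m^{-1}$ of degree zero. It has at most $H$ exponents. For $n\le m$, we have $\deg\Pi_n\Pi_m^{-1}\le\sigma_m-\sigma_n$, and so $\deg\Pi_nu^{(m)}\le-\sigma_n$.

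Replace $\A$ by an ultrapower, and take the class of $(u^{(m)})_m$ coefficient by coefficient. This gives a vector $u$ with at most $H$ exponents such that $\deg u=0$ and $\deg\Pi_nu\le-\sigma_n$ for all $n$. Symmetrically, there is a vector $v$ with finitely many exponents such that $\ord v=0$ and $\ord\Pi_nv\ge\sigma_n$ for all $n$.

Put $u_n=t^{\sigma_n}\Pi_nu$ and $v_n=t^{-\sigma_n}\Pi_nv$, so that:
\begin{equation}\label{eq:schur}
u_{n+1}=g_{n+1}\diag(t^{2\theta_{n+1}},1)u_n,\qquad v_{n+1}=g_{n+1}\diag(1,t^{-2\theta_{n+1}})v_n.
\end{equation}
Since $\deg u_{n+1}\le0$, the first component satisfies $\deg u_{n,1}\le-2\theta_{n+1}$. By induction, $\deg u_{n,2}=0$. The constant term of $u_{n+1,1}$ vanishes and $g_{n+1}$ has no zero entries, so the inequality must be an equality. Arguing in the same way for $v$, we find:
\begin{equation}\label{eq:extremes}
\deg u_{n,1}=-2\theta_{n+1},\quad \deg u_{n,2}=0,\quad \ord v_{n,1}=0,\quad \ord v_{n,2}=2\theta_{n+1}.
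\end{equation}

Let $q$ be a common denominator of the exponents of $u$ and $v$. Eqs.~\eqref{eq:schur} and~\eqref{eq:extremes} show inductively that $2\theta_n\in q^{-1}\Z$. After replacing $t$ by $t^{2q}$, all exponents are integers. In particular, $\sigma_n\to\infty$.

Divide $u$ by the greatest common divisor of its components, normalized to have degree zero. Do the same for $v$, with order zero. The properties above persist. Each $u_n$ and each $v_n$ now has coprime components in $\A[t,t^{-1}]$.

{\em Their determinant.} By Eqs.~\eqref{eq:schur} and~\eqref{eq:extremes}, $-\ord u_n$ and $\deg v_n$ are non-increasing sequences of positive integers. They are eventually constant, with values $w$ and $w'$, say. For large $n$, Eq.~\eqref{eq:schur} then forces $\ord u_{n,2}=-w$ and $\deg v_{n,1}=w'$. The determinant:
\[
\Delta=v_{n,1}u_{n,2}-v_{n,2}u_{n,1}
\]
does not depend on $n$. For large $n$, the first product has order $-w$ and degree $w'$, and the exponents of the second lie strictly between these values. So $\Delta$ is neither zero nor a unit.

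{\em The count.} Solving for $\Pi_n$ gives:
\[
\Pi_n=t^{\sigma_n}\,\frac{v_n\,(u_{0,2},\,-u_{0,1})}{\Delta}+t^{-\sigma_n}\,\frac{u_n\,(-v_{0,2},\,v_{0,1})}{\Delta}.
\]
The exponents of both numerators are bounded independently of $n$. By coprimality, $\Delta$ fails to divide some entry of the second numerator. Expand that quotient in increasing powers of $t$. The expansion is infinite, and beyond a bounded exponent its coefficients obey a linear recurrence of order $w+w'$. There, no $w+w'$ consecutive coefficients can vanish.

The first summand affects only exponents above $\sigma_n-O(1)$. Hence $\Pi_n$ has at least $2\sigma_n/(w+w')-O(1)$ exponents, a contradiction.
\end{proof}

\section{A Consequence of Positivity}\label{appendix:green}

\begin{lemma}\label{lemma:green}
Let $k$ be real closed, and let $\ell_n=A_nx+B_n\in k[x]$ with $A_n>0$ for all $n\in\Z$. Let $S^+$ and $S^-$ be the continued fractions formed from $\ell_0,\ell_1,\ldots$ and from $\ell_{-1},\ell_{-2},\ldots$, respectively. If $f_1,f_2\in k[x]$ are not both zero, then:
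\[
F=\frac{(f_1S^++f_2)(f_1+f_2S^-)}{1-S^+S^-}\notin k(\mathrm{i})(x).
\]
\end{lemma}
\begin{proof}
On the vector space over $k$ with basis $\{e_n\}_{n\in\Z}$, define:
\[
\langle e_m,e_n\rangle=\delta_{mn}/A_n,\qquad A_nJe_n=e_{n+1}-B_ne_n+e_{n-1}.
\]
The form is positive definite and $J$ is symmetric. Under $(f_1,f_2)\mapsto f_1(J)e_0+f_2(J)e_{-1}$, the image of the $2m$-dimensional space of pairs of degree less than $m$ contains $e_{-m},\ldots,e_{m-1}$. This map is therefore injective.

The formal resolvent entries $G_{m,n}=\langle(x-J)^{-1}e_m,e_n\rangle$ satisfy $\ell_mG_{m,n}-G_{m+1,n}-G_{m-1,n}=\delta_{mn}$. Their degrees tend to $-\infty$ as $|m|\to\infty$. This gives the usual formulas:
\[
G_{0,0}=\frac{S^+}{1-S^+S^-},\qquad G_{0,-1}=\frac{S^+S^-}{1-S^+S^-},\qquad G_{-1,-1}=\frac{S^-}{1-S^+S^-}.
\]
Hence $F=f_1^2G_{0,0}+2f_1f_2G_{0,-1}+f_2^2G_{-1,-1}+f_1f_2$. Modulo polynomials, this equals $\langle(x-J)^{-1}\psi,\psi\rangle$, where $\psi=f_1(J)e_0+f_2(J)e_{-1}$.

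If $F$ were rational, then $qF$ would be a polynomial for some nonzero $q\in k[x]$. We would have $\langle J^jq(J)\psi,\psi\rangle=0$ for every $j\ge0$, and so $\langle q(J)\psi,q(J)\psi\rangle=0$. Positivity gives $q(J)\psi=0$, contrary to injectivity.
\end{proof}

\end{document}
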